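# Learning the Confidence Bound at Long Horizons: One Valley for Gaussian UCB, a Trap for LinUCB

Claude

*Autonomous unpublished manuscript*

## Abstract

The size $\beta$ of the confidence bound in the Upper Confidence Bound (UCB) algorithm can be tuned by gradient ascent. We ask whether this finds the best size or only a local optimum. We assume unit Gaussian noise, mean rewards in $[0,1]$, a long horizon $T$, and sizes in $[0,\log T]$.

For $K$ arms with linearly independent features and any prior under which the arms can differ, we prove that the regret has exactly one stationary point once $T$ is large. Stochastic gradient ascent on the unsmoothed $\arg\max$ rule approaches the minimum regret. The reason is a hidden convexity: when $\beta$ exceeds a constant times $K^{1/6}+\sqrt{\log\log T}$, the regret of every instance is a convex function of the Gaussian tail probability at $\beta/2$. The exponent $1/6$ cannot be lowered.

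Dependent features beh behave differently. For each large $T$ there are three arms in $\mathbb R^2$ on which continuous descent from a small size leaves LinUCB with regret at least $\sqrt T$, although a larger size has regret $O(\log^2T)$.

## 1 Introduction

In a multi-armed bandit, an agent repeatedly selects an arm and receives a noisy reward. In a linear bandit, the mean reward is a linear function of known arm features. UCB selects the arm whose estimated reward plus $\beta$ standard errors is largest [1, 2]. If $\beta$ is too small, a few unlucky rewards can exclude the best arm for good. If it is too large, poor arms are tried too often.

In fixed dimension, concentration inequalities suggest a size of order $\sqrt{\log T}$, which is often conservative. Yang and Toni [18] proposed to learn $\beta$ instead. They smooth the $\arg\max$ with a softmax and run gradient ascent over repeated trajectories, expecting to reach a local optimum.

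The value of this approach depends on whether a local optimum is the best one. Plots of regret against an exploration parameter typically show a single valley [5, 16]. It is not clear why they should. Regret combines a rising cost with a falling cost, and it is averaged over instances whose best sizes differ. Neither operation preserves unimodality.

We answer the question for Gaussian noise, bounded means, long horizons and $\beta\le\log T$. Our contributions are as follows.

- **One valley.** With linearly independent features, and for any nondegenerate prior, the regret is unimodal in $\beta$ for all large $T$. The prior may correlate the arms arbitrarily. Stochastic gradient ascent converges globally at a polynomial rate (Theorem 1).
- **Convexity.** For such features and $\beta\gtrsim K^{1/6}+\sqrt{\log\log T}$, a single change of variable makes the regret of every instance convex (Theorem 2). Below the scale $K^{1/6}$, a second valley can appear (Proposition 1).
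- **Many arms.** If $K$ is at most a small power of $T$, every stationary point above a constant times $\sqrt{\log(K\log T)}$ is still within 1% of the best size in that range (Theorem 2).
- **A trap.** With three dependent features, chosen as a function of $T$, a local optimum can be worse than the best size by a factor of order $\sqrt T/\log^2T$ (Theorem 3).

**Notation.** We write $\ell=K\log T$. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi$. Primes denote derivatives in $\beta$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$.

## 2 Related work

The starting point is [18], and our work differs from it in three ways. First, we keep the $\arg\max$, since Gaussian noise already makes the expected reward smooth. Second, the estimator in [18] differentiates each round's arm probabilities with the history held fixed, whereas ours is unbiased for the whole trajectory. Third, we study the quality of the limit point. Unlike [18], we assume a specific noise distribution.

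Boutilier et al. [5] and Kveton et al. [12] learn bandit policies by gradient ascent. The former prove that the Bayes reward of two-armed Gaussian explore-then-commit is concave, and observe unimodality for two other policies in experiments. The latter note that concavity is known only in their special cases, and ask for further convergence guarantees. Min, Moallemi and Russo [14] differentiate Thompson sampling through the density of the sampled parameter. Our estimator applies the same idea to the density of the indices. The general guarantees of Bhandari and Russo [4] require a policy class that is approximately closed under policy improvement, or a time-dependent class that contains an optimal policy. We assume neither. Sharma and Suggala [15] bound the sample complexity of tuning UCB by global empirical minimization, which leaves the shape of the curve open.

Kalvit and Zeevi [10] and Han, Khamaru and Zhang [8] approximate the pull counts of UCB by a deterministic equation that equalizes the indices. We refine this equation with random widths and add the cost of abandoning good arms, a rare event studied in [7]. The resulting approximation is accurate enough to be differentiated twice. The proof also uses the running-minimum idea from Weber's proof of the Gittins theorem [17], Ehrhard's inequality [6], and total positivity [11].

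The three-arm geometry in Theorem 3 is due to Lattimore and Szepesvári [13], who used it to show that optimism is asymptotically suboptimal. We show that, at a matching finite horizon, it creates a barrier in $\beta$. Lock-in of LinUCB at small sizes is also shown in [3].

In summary, we know of no earlier proof that the regret of UCB is unimodal in its confidence size, or that tuning this size by gradient ascent is globally optimal.

## 3 Problem setting

There are $K\ge2$ arms and $T\ge K$ rounds. The features $\mathbf x_i$ span $\mathbb R^d$. Arm $i$ has mean $\mu_i=\mathbf x_i^\top\boldsymbol\theta\in[0,1]$ and gap $\Delta_i=\max_j\mu_j-\mu_i$. Rewards have independent $N(0,1)$ noise. If $N_i$ is the number of pulls of arm $i$ in $T$ rounds, the regret and its average under a prior $\pi$ are
$$R_\mu(\beta)=\sum_i\Delta_i\,\mathbb EN_i,\qquad R(\beta)=\int R_\mu(\beta)\,\pi(d\mu).$$
Maximizing the expected reward is the same as minimizing $R$. A point-mass prior gives the offline setting of [18].

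**Upper Confidence Bound (UCB).** LinUCB first pulls each arm of a fixed basis once. It then selects an arm that maximizes
$$U_i=\mathbf x_i^\top\hat{\boldsymbol\theta}+\beta\|\mathbf x_i\|_{\mathbf V^{-1}},$$
where $\mathbf V$ is the current Gram matrix and $\hat{\boldsymbol\theta}$ is the ordinary least-squares estimate.

With linearly independent features, the index of arm $i$ after $n$ pulls reduces to
$$I_{i,n}=\frac1n\sum_{k\le n}y_{i,k}+\frac{\beta}{\sqrt n},$$
where $y_{i,k}$ is its $k$-th reward. We call this case UCB. Every result except Theorem 3 concerns UCB.

## 4 Algorithms

We first explain why UCB is differentiable. We then give a gradient estimator and a training procedure, and finally analyze the regret curve.

### 4.1 Differentiable Algorithm

The pull counts are a fixed function of the array $(I_{i,n})$. Put $c_n=\sqrt n-\sqrt{n-1}$. The increments of $nI_{i,n}$ are independent with law $N(\mu_i+\beta c_n,1)$. Thus $\beta$ enters only as the location parameter of a Gaussian vector, and no relaxation is needed.

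### 4.2 Gradient Estimator of $\beta$

After a trajectory, draw two more rewards $\tilde y_i$ and $\check y_i$ from each arm, and set
$$\hat g=\Big(\sum_i\tilde y_iN_i\Big)\Big(\sum_i\sum_{n\le N_i}c_n(y_{i,n}-\check y_i)\Big).$$
This requires no knowledge of the means or the prior.

**Lemma 1.** *The function $R$ is smooth, $\mathbb E\hat g=-R'(\beta)$, and $\mathbb E\hat g^2\le4KT^3$.*

The proof is in Appendix A.

### 4.3 Training Setting

**Algorithm 1.** Start from any $\hat\beta_1\in[0,\log T]$ and set $\gamma=\log T/\sqrt{4KT^3m}$. For $k=1,\dots,m$:

1. Draw an instance from $\pi$ and run UCB with size $\hat\beta_k$.
2. Compute $\hat g$ and let $\hat\beta_{k+1}$ be the projection of $\hat\beta_k+\gamma\hat g$ onto $[0,\log T]$.

Output $\hat\beta$, chosen uniformly from $\hat\beta_1,\dots,\hat\beta_m$.

### 4.4 Theoretical Analysis

Let $A$ be a sufficiently large absolute constant. The constants $C$ and $c$ do not depend on it. Define
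$$\beta_0=A\sqrt{\log\ell},\qquad B=\sum_{i:\Delta_i>0}\min\{T^{3/2}\Delta_i^2,\ 1/\Delta_i\}.$$
The main lemma splits the regret into an exploration cost $D$ and a cost $F$ of abandoning good arms.

**Lemma 2.** *Let $T\ge\ell^A$, $\mu\in[0,1]^K$ and $b\in[\beta_0,\log T]$. There are smooth nonnegative functions $D$ and $F$ of $\beta$, with $F$ independent of $b$, such that at $\beta=b$:*

*(a) $|(R_\mu-D-F)^{(k)}|\le(D'+F)/100$ for $k=0,1,2$;*

*(b) $\ell^{-C}B\le D'\le\ell^CB$, $\;D'\le CD/b$, and $|D''|\le C(1+K^{1/3}/b)D'$;*

*(c) $F''\ge-\frac b2F'\ge\frac{b^2}4F$.*

The proof is in Appendices B and C. The marginal exploration cost varies slowly, while the marginal benefit $-F'$ decays at a Gaussian rate. These inequalities survive averaging over any prior.

Small sizes need a different argument.

**Lemma 3.** *Fix $K$ and $\delta\in(0,1]$. There is $c_1>0$ such that, for all large $T$, every prior with $\mathbb E_\pi\max_i\Delta_i\ge\delta$ satisfies*
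$$R'(\beta)\le-c_1Te^{-2K\beta^2}+\ell^CT^{15/16}\qquad(0\le\beta\le\log T).$$

The proof is in Appendix D. The two lemmas give the main results.

**Theorem 1.** *For every $K\ge2$ and $\delta\in(0,1]$ there are $T_0$ and $C_1$ with the following property. Let $T\ge T_0$, and let $\pi$ be any prior on $[0,1]^K$ with $\mathbb E_\pi\max_i\Delta_i\ge\delta$. Then there is $\beta_*\in(0,\log T)$ such that the regret of UCB satisfies*
$$R'<0\ \text{ on }[0,\beta_*),\qquad R'>0\ \text{ on }(\beta_*,\log T].$$
*Moreover, Algorithm 1 satisfies*
$$\mathbb ER(\hat\beta)-R(\beta_*)\le(\log T)^{C_1}\,T^{3/2}/\sqrt m .$$

**Theorem 2.** *Let $T\ge\ell^A$, and let $\pi$ be any prior on $[0,1]^K$ that is not concentrated on constant vectors. The regret of UCB has the following properties.*

*(i) On $[\max\{\beta_0,AK^{1/6}\},\log T]$ we have $R''+\frac\beta4R'>0$. Hence $R$ is a strictly convex function of $\bar\Phi(\beta/2)$ there.*

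*(ii) Let $b$ be stationary on $\mathcal I=[\beta_0,\log T]$, meaning that $R'(b)(\beta-b)\ge0$ for all $\beta\in\mathcal I$. Then*
$$R(b)\le\Big(1+\frac{C\log\ell}{b^2}\Big)\min_{\mathcal I}R\le1.01\min_{\mathcal I}R .$$

Both theorems are proved in Appendix E.

## 5 Counterexamples

We ask two questions about the assumptions. Is linear independence needed? Is the threshold $K^{1/6}$ real? Both answers are yes.

**Theorem 3.** *Let $T$ be large and $g=10^{-3}\log T/\sqrt T$. Take*
$$\mathbf x_1=(1,0),\quad\mathbf x_2=(0,1),\quad\mathbf x_3=(1-g,\,8g),\quad\boldsymbol\theta=(1,0),$$
*with initial basis $\{\mathbf x_1,\mathbf x_2\}$. Put $\beta_1=10^{-6}\log T$ and $\beta_2=10^{-4}\log T$. The regret of LinUCB satisfies*
$$R\ge\sqrt T\ \text{ on }[0,\beta_2],\qquad R(\beta_1)<R(\beta_2),\qquad R(\log T)\le5\log^2T .$$

A continuous path that starts below $\beta_1$ and never increases $R$ therefore cannot reach $\beta_2$. This covers a start at zero and a start at any fixed multiple of $\sqrt{\log T}$. It also shows that the best size can be much larger than the theoretical one.

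The mechanism is that uncertainties add in quadrature. A large bonus along $\mathbf x_1$ hides the small extra uncertainty of $\mathbf x_3$, so this arm is never tried. The proof is in Appendix F.

**Proposition 1.** *Let $T\to\infty$ with $K\le(\log T)^{10}$, $\log\log T=o(b^2)$, $b^2\le\log T$ and $b=o(K^{1/6})$. For large $T$ there is a two-point prior under which the regret of UCB satisfies*
$$R(b)>\max\{R(b-1/b),\,R(b+1/b)\}.$$

The proof is in Appendix G.

## 6 Conclusion

For Gaussian noise, bounded means and long horizons, tuning UCB over $[0,\log T]$ has no spurious local optimum under any fixed nondegenerate prior. With dependent features, a local method can lose a polynomial factor, so the search should include sizes above the theoretical value.

Our constants are large and unspecified, and we make no claim about short horizons. We do not know whether the $\sqrt{\log\log T}$ term is needed for unimodality uniformly over priors. Non-Gaussian noise, the softmax algorithm of [18], and learning $\beta$ within one trajectory are not covered.

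## 7 Broader Impact Discussion

This work is theoretical. A size that is optimal on average can still perform badly on rare instances, which matters in applications such as clinical trials.

## Appendix A

Here we prove Lemma 1 and collect three tools.

*Proof of Lemma 1.* Fix $\mu$. Differentiating the Gaussian density in Section 4.1 shows that $R_\mu$ is smooth, with derivatives bounded uniformly in $\mu$. It also gives
$$-R_\mu'=\mathbb E\Big[\Big(\sum_i\mu_iN_i\Big)\sum_i\sum_{n\le T}c_n(y_{i,n}-\mu_i)\Big].$$
The event $\{N_i<n\}$, and the trajectory on that event, do not depend on $y_{i,n}$. The terms with $n>N_i$ therefore contribute zero. Replacing the two occurrences of $\mu_i$ by independent samples preserves the expectation.

The first factor of $\hat g$ is at most $T\max_i|\tilde y_i|$ in absolute value. This bound is independent of the second factor and has second moment at most $2KT^2$. The second factor is a martingale with $T$ increments of variance at most one, minus $\sum_i(\check y_i-\mu_i)\sqrt{N_i}$. Its second moment is at most $2T$. Averaging over $\pi$ finishes the proof. ∎

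From now on $T$ is large. Write $y_{i,n}=\mu_i+W_i(n)-W_i(n-1)$ for independent Brownian motions $W_i$, and put
$$Z_i(t)=W_i(t)/\sqrt t,\qquad X_i(t)=W_i(t)+\beta\sqrt t .$$
Then $I_{i,n}=\mu_i+X_i(n)/n$. UCB is invariant under a common shift of the means, so for UCB we take $\mu_i=-\Delta_i$ with $0=\Delta_1\le\dots\le\Delta_K\le1$.

**Maximal inequality.** The reflection principle on dyadic blocks gives
$$\mathbb P\Big(\sup_{1\le t\le T}|Z_i(t)|\ge a\Big)\le2\ell e^{-a^2/4}.\tag{1}$$
Let $\mathcal G$ be the event that $|Z_i(t)|\le\ell$ and $|W_i(t)-W_i(s)|\le\ell$ for all $i$ and all $s,t\in[1,T]$ with $|s-t|\le1$. Then $\mathbb P(\mathcal G^c)\le T^{-20}$. On $\mathcal G$ we have $|X_i(t)|\le2\ell\sqrt t$ on $[1,T]$ whenever $|\beta|\le\ell$.

**Derivative bounds.** Let $f$ be the expectation of a fixed $[0,T]$-valued function of the index array, and write one of the gaps as $s/\sqrt T$. A partial derivative of $f$ in $(\beta,s)$ is the expectation of that function times a polynomial in two Gaussian scores. The scores have variance at most $2\ell$. Truncating them at $\ell^2$ gives, for derivatives of order at most four,
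$$|\partial f|\le\ell^C(f+T^{-10}).\tag{2}$$
In particular, moving $\beta$ by $h$ changes $f+T^{-10}$ by a factor at most $\exp(\ell^C|h|)$.

Next let $\Xi$ be a bounded function of one process $X$ on a window $[t_1,t_2]$ with $t_2\le20t_1$. Apply the Cameron–Martin formula to the shift that equals $t/\sqrt{t_1}$ before $t_1$ and $\sqrt t$ on the window. This gives
$$(\mathbb E\,\Xi)'=\mathbb E[\Xi S],\qquad(\mathbb E\,\Xi)''=\mathbb E[\Xi(S^2-\mathbb ES^2)].\tag{3}$$
Here $S$ is centered Gaussian, $\mathbb ES^2=1+\frac14\log(t_2/t_1)\le2$, and $\mathbb E[SZ(t)]=1$ on the window. So (2) also holds for the $\beta$-derivatives of functions of one such window per arm.

**Interpolation.** Suppose $|f|\le\epsilon\le1$ on an interval or rectangle with sides at least $8\epsilon^{1/4}$, and its derivatives up to order four are at most $M$. Finite differences with step $\epsilon^{1/4}$ show that its derivatives up to order three satisfy
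$$|\partial f|\le C(1+M)\epsilon^{1/4}.\tag{4}$$

## Appendix B

Here we define $D$ and $F$ and approximate the pull counts.

Fix $b$ as in Lemma 2 and let $|\beta-b|\le1$. Put $L=\ell^{A_0}$. We first choose the constant $A_0$ large, and then $A$ much larger. The constants $C,c$ depend on neither.

**The symbol $\varepsilon$ denotes any quantity of absolute value at most $\ell^CL^{-c}$.** It absorbs fixed powers of $\ell$ and fixed roots. By the choice of $A$, both $e^{-cb^2}$ and $T^{-c}$ are below any required fixed power of $1/L$.

Let $\mathcal T_i=\{\sup_{[1,T]}|Z_i|\le b/4\}$ and $\mathcal T=\bigcap_i\mathcal T_i$. By (1), $\mathbb P(\mathcal T^c)\le L^{-10}$. Let $\hat X_i(t)$ be $X_i(t)$ clipped to $[b\sqrt t/2,\,2b\sqrt t]$. On $\mathcal T$, clipping has no effect on $[1,T]$, even if $\beta$ moves by one more unit.

Call an arm $j\ge2$ a *leader* if
$$\Delta_j\ge L/\sqrt T\quad\text{and}\quad\Delta_j-\Delta_{j-1}\ge L^{-1/4}\Delta_j .$$
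Arms before the first leader are *near*, and their gaps are at most $2L/\sqrt T$. If there is no leader, all arms are near. The other arms are *far*. A leader $j$ and the following arms before the next leader form a *cluster*, in which all gaps are $(1+\varepsilon)\Delta_j$.

We define three terms.

- **Near arms.** Let $\eta_i=\inf_{0<t\le1}\hat X_i(t)/t$. These random widths are i.i.d. and lie in $[b/2,2b]$. Let $\lambda>0$ solve
$$\sum_{i\text{ near}}n_i=T,\qquad n_i=\frac{\eta_i^2}{(\lambda+\Delta_i)^2}.\tag{5}$$
Then $b/(2\sqrt T)\le\lambda\le2b\sqrt{K/T}$ and $n_1\ge T/(16K)$. Put $G=\mathbb E\sum_{i\text{ near}}\Delta_in_i$.
- **Far arms.** Let $\tau_i=\min\{n\ge1:\hat X_i(n)\le\Delta_in\}$, which lies in $[b^2/(4\Delta_i^2),\,5b^2/\Delta_i^2]$. Put $H=\sum_{i\text{ far}}\Delta_i\mathbb E\tau_i$.
- **Abandonment.** Let $\mathcal F_j$ be the event that every arm $i<j$ has $I_{i,n}\le-\Delta_j$ for some $n\le T$. Put $F=T\sum_{j\text{ leader}}\Delta_j\mathbb P(\mathcal F_j)$.

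Finally, $D=G+H$.

**Lemma 4.** *For near arms, $\mathbb EN_i=(1+\varepsilon)\mathbb En_i$. Also $\sum_{i\text{ far}}\Delta_i\mathbb EN_i=(1+\varepsilon)(H+F)$.*

*Proof for near arms.* This part uses only that $\Delta_1=0$, near gaps are at most $2L/\sqrt T$, and far gaps are at least $L/\sqrt T$.

For positive nonincreasing functions $m_i$, define
$$\Psi_m(\mu)=\max\Big\{\sum_i\int_0^{t_i}(\mu_i+m_i(t))\,dt:\ t_i\ge0,\ \sum_it_i=T\Big\}.$$
This function is convex in $\mu$, and every maximizer is a subgradient. A maximizer collects the largest available values. Hence, for $u_0<\min_i\mu_i$,
$$\Psi_m(\mu)=Tu_0+\int_{u_0}^\infty\min\Big\{T,\ \sum_i\big|\{t:\mu_i+m_i(t)>u\}\big|\Big\}\,du.\tag{6}$$

We compare three choices:
$$m_i(t)=\inf_{s\le t}\frac{\hat X_i(s)}s,\qquad\bar m_i(t)=\frac{\eta_i}{\sqrt t},\qquad m_i^\circ(t)=\min_{1\le n<t}\frac{\hat X_i(n)}n,$$
where $m_i^\circ=3b$ on $(0,1]$.

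By Brownian scaling, $m_i(t)$ and $\bar m_i(t)$ have the same law for each $t$. The lengths in (6) therefore have the same law under $m$ and $\bar m$ for each $u$. Since the arms are independent, $\mathbb E\Psi_m=\mathbb E\Psi_{\bar m}$.

For $t\ge40$, clipping forces the minima defining $m_i(t)$ and $m^\circ_i(t)$ to occur after time $t/20$. On $\mathcal G$ they differ by at most $C\ell/t$. The times $t\le40$ contribute at most $Cb$ to $\int_0^T|m_i-m_i^\circ|$, and this integral is always at most $Cb\sqrt T$. Thus
$$|\mathbb E\Psi_{m^\circ}(\mu)-\mathbb E\Psi_{\bar m}(\mu)|\le\ell^C\quad\text{for all }\mu\in\mathbb R^K.$$

Let $\hat N$ be the counts of UCB run with $\hat X$ in place of $X$. When an arm was selected at its lowest selected index, every other arm had an index that was no larger. So every value collected by $\hat N$ in $\Psi_{m^\circ}$ is at least every value left over, and $\hat N$ is a maximizer.

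The gradient $n^{\rm all}$ of $\Psi_{\bar m}$ solves (5) with all arms included. It satisfies $0\le\partial n_i^{\rm all}/\partial\mu_i\le2(n_i^{\rm all})^{3/2}/\eta_i\le T^{3/2}$. The subgradient inequality at $\mu\pm h\mathbf e_i$ now gives
$$h\,|\mathbb E\hat N_i-\mathbb En_i^{\rm all}|\le h^2T^{3/2}+\ell^C .$$
Take $h=T^{-3/4}$. Since $N=\hat N$ on $\mathcal T$, we obtain $|\mathbb EN_i-\mathbb En_i^{\rm all}|\le2TL^{-10}$. For near arms $n_i^{\rm all}\ge T/L^2$, so the relative error is $\varepsilon$.

Far arms receive at most $4Kb^2T/L^2=\varepsilon T$ in $n^{\rm all}$. Removing them raises every near count, by $\varepsilon T$ in total. So the count of arm 1 changes by a factor $1+\varepsilon$. The same then holds for $\lambda$ and for every near count. ∎

*Proof for far arms.* Fix a cluster $\mathcal C$ with leader $j$. Write $x=\Delta_j$ and $N_{\mathcal C}=\sum_{i\in\mathcal C}N_i$.

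*On $\mathcal T$.* Arm 1 always has a positive index, so $N_i\le\tau_i$ for $i\in\mathcal C$. The most pulled arm is at some time selected with index at most $3b\sqrt{K/T}$. At that time arm $i$ has a count $n\le N_i\le5b^2/\Delta_i^2$ that satisfies
$$X_i(n)\le\big(\Delta_i+3b\sqrt{K/T}\big)n\le\Delta_in+\varepsilon\sqrt n .$$
So $N_i$ is at least the value of $\tau_i$ at size $\beta-\varepsilon$. By (2) and the range of $\tau_i$,
$$\mathbb E[N_i;\mathcal T]=(1+\varepsilon)\mathbb E\tau_i .$$

*Off $\mathcal T$, upper bound.* Outcomes in which every arm of $\mathcal C$ has at most $\lceil L/x^2\rceil$ pulls contribute at most $2KLx^{-2}\,\mathbb P(\mathcal T^c)=\varepsilon x^{-2}$.

In the other outcomes within $\mathcal G$, an arm of $\mathcal C$ was selected with index at most $-x+2\ell x/\sqrt L$. For $i<j$, put $x_i=x-\Delta_i\ge L^{-1/4}x$. Each such arm then had a count $n$ with
$$X_i(n)\le-(1-2\ell L^{-1/4})x_in .$$
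On $\mathcal G$ this forces $x_i\sqrt n\le4\ell$, and hence $X_i(n)\le-x_in+\varepsilon\sqrt n$. So $\mathcal F_j$ occurs at size $\beta-\varepsilon$. By (2),
$$\mathbb E[N_{\mathcal C};\mathcal T^c]\le(1+\varepsilon)T\,\mathbb P(\mathcal F_j)+\varepsilon x^{-2}.$$

*Off $\mathcal T$, lower bound.* The event $\mathcal F_j$ is contained in $\mathcal T^c$ and is independent of $\mathcal T_j$. On $\mathcal F_j\cap\mathcal T_j\cap\mathcal G$, the index of arm $j$ always exceeds $-x$. Every arm outside $\mathcal C$ has a gap at distance at least $L^{-1/4}x$ from $x$. It therefore reaches an index at most $-x$ within $\lceil4\ell^2\sqrt L/x^2\rceil=\varepsilon T$ pulls, and is never selected again. Hence
$$\mathbb E[N_{\mathcal C};\mathcal T^c]\ge(1-\varepsilon)T\,\mathbb P(\mathcal F_j)-T^{-19}.$$

The additive errors are $\varepsilon\,\mathbb E\tau_j$. Multiplying by the gaps and summing over clusters proves the claim. ∎

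## Appendix C

Here we prove Lemma 2. Derivatives are evaluated at $\beta=b$. The notation $o(1)$ refers to $b\to\infty$, uniformly in everything else.

**Step 1: the term $F$.** Ehrhard's inequality [6] states that, for the standard Gaussian measure $\nu$, convex sets $E_0,E_1$ and $t\in[0,1]$,
$$\Phi^{-1}\big(\nu(tE_1+(1-t)E_0)\big)\ge t\,\Phi^{-1}(\nu(E_1))+(1-t)\,\Phi^{-1}(\nu(E_0)).$$

Each $\mathbb P(\mathcal F_j)$ is a product of factors
$$p(\beta)=\mathbb P\big(Z(n)+x\sqrt n\le-\beta\text{ for some }n\le T\big),\qquad x\ge0 .$$
The complementary event is defined by inequalities that are jointly linear in the noise and $\beta$. Hence $z=\Phi^{-1}(1-p)$ is concave in $\beta$.

Since $\bar\Phi(\beta+x)\le p\le T\bar\Phi(\beta)$, we have $z/\beta\to1$ as $\beta\to\infty$. Concavity then gives $z'\ge1$. By (1), $p(b)\le\bar\Phi(b/2)$, so $z(b)\ge b/2$. Therefore
$$-p'=\varphi(z)z'\ge\tfrac b2p,\qquad p''=\varphi(z)\big(z(z')^2-z''\big)\ge-\tfrac b2p' .$$
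Both inequalities pass to products, because the cross terms in the second derivative are nonnegative. They also pass to positive sums. This proves (c).

**Step 2: the term $H$.** Fix a far arm and drop its subscript. Put $t_0=b^2/\Delta^2$ and $\zeta=\Delta\sqrt\tau$. The variable $\tau$ depends on $X$ only on $[t_0/4,5t_0]$. It is the first $n$ at which $\Delta\sqrt n$ reaches the clipped value of $b+Z(n)$.

On this window the points $\Delta\sqrt n$ are at most $2/b$ apart, so $|\zeta-b|\le\sup|Z|+1$. When $\sup|Z|\le b/4$,
$$Z(\tau)\le\zeta-b\le Z(\tau-1)+2/b .$$
The process $v\mapsto Z(vt_0)$ is continuous and has a fixed law. Dominated convergence gives $\|\zeta-b-Z(t_0)\|_4=o(1)$. Applying (3) to $\zeta^2-b^2$ yields
$$\Delta^2(\mathbb E\tau)'=(2+o(1))b,\qquad\Delta^2|(\mathbb E\tau)''|\le Cb .$$
Thus $H$ satisfies (b), with $B$ restricted to far arms.

**Step 3: the term $G$.** In this step all indices refer to near arms. Write
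$$y_i=\lambda+\Delta_i,\quad w_i=\eta_i^2/y_i^3,\quad\omega=\sum_iw_i,\quad\rho_i=\frac{n_i}{\lambda\omega},\quad r(\eta)=\sum_i\Delta_in_i,$$
and $\partial_i=\partial/\partial\eta_i$. Differentiating (5) gives $\partial_i\log\lambda=\rho_i/\eta_i$.

Put $u_i=\lambda/y_i\le1$, so that $u_1=1$. Then $\rho_i\le16u_i^2/\sum_ku_k^3$, and Hölder's inequality gives
$$\rho_i\le16,\qquad\sum_i\rho_i\le16K^{1/3}.\tag{7}$$
Consequently, changing at most two coordinates of $\eta$ within $[b/2,2b]$ changes $\lambda$, $\omega$ and all $y_k,n_k,w_k,\rho_k$ by bounded factors. We call this *comparability*.

*Reduction to pairs.* A direct calculation gives
$$\partial_ir=\sum_j(\Delta_i-\Delta_j)q_{ij},\qquad q_{ij}=\frac{2w_iw_jy_i}{\eta_i\omega}.$$

Let $P_\beta$ be the law of $\eta_i$, and put $\kappa(x)=\partial_\beta\mathbb P(\eta_i>x)$. This is nonnegative because $\eta_i$ is nondecreasing in $\beta$. For smooth $f$ we have $\partial_\beta\int f\,dP_\beta=\int\frac{df}{dx}\kappa\,dx$.

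The infimum defining $\eta_i$ is attained in $[1/16,1]$. At $\beta=b$ we have $|\eta_i-b|\le\sup_{[1/16,1]}|Z_i|$, and $\eta_i-b\to Z_i(1)$. So (3) gives
$$\int\kappa=1+o(1),\qquad\int|x-b|\,\kappa\le C,\qquad\int|\partial_\beta\kappa|\le\mathbb E\big[|\eta_i-b|\,|S^2-\mathbb ES^2|\big]\le C.\tag{8}$$

Fix a pair with $d=\Delta_i-\Delta_j>0$. Let $\tilde\eta$ be $\eta$ with coordinates $i$ and $j$ exchanged, and define
$$Q(\eta)=q_{ij}(\eta)-q_{ji}(\tilde\eta),\qquad a(\eta)=\frac{d\,w_iw_j}{b\,\omega}.$$
Since the widths are i.i.d.,
$$G'=\sum_{\Delta_i>\Delta_j}(\Delta_i-\Delta_j)J_{ij},\qquad J_{ij}=\int Q\,\kappa(\eta_i)\,d\eta_i\prod_{k\ne i}P_\beta(d\eta_k).\tag{9}$$

*Bounds on $Q$.* We claim that
$$|Q|\le Ca,\qquad|\partial_kQ|\le\frac Cb\big(\mathbf 1_{k\in\{i,j\}}+\rho_k\big)a.\tag{10}$$
Indeed,
$$\eta_k\,\partial_k\log q_{ij}=\mathbf 1_{k=i}+2\cdot\mathbf 1_{k=j}-\frac{2w_k}\omega+\frac{n_k}\omega\Big(\frac3\omega\sum_l\frac{w_l}{y_l}-\frac2{y_i}-\frac3{y_j}\Big).$$
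The absolute values of these terms sum to at most $C(\mathbf 1_{k\in\{i,j\}}+\rho_k)$. Also $q_{ij}$ and $q_{ji}$ are at most $Cay_i/d$. If $d\ge y_i/2$, comparability gives (10) by bounding the two terms of $Q$ separately.

Now let $d<y_i/2$. At fixed $\lambda$, the exchange alters the sum in (5) by $O(b^2d/y_i^3)$. Between the old and new levels, the term of arm 1 has slope at least $cb^2/\lambda^3$ in absolute value. So the new level is $\lambda(1+O(d/y_i))$.

It follows that $q_{ji}(\tilde\eta)$ and its $\eta$-derivatives are given by the same expressions as $q_{ij}(\eta)$ and its derivatives, with each $y_l$ multiplied by a factor $1+O(d/y_i)$. These factors are bounded above and below. Each term therefore changes by a relative amount $O(d/y_i)$, which proves (10).

*Bounds on $J_{ij}$.* Let $\eta^0$ be $\eta$ with coordinates $i$ and $j$ set to $b$. Then $Q(\eta^0)=2a(\eta^0)$, and (10) gives
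$$|Q(\eta)-Q(\eta^0)|\le Ca(\eta^0)\,\frac{|\eta_i-b|+|\eta_j-b|}b .$$
By (8) and comparability, $J_{ij}\asymp\mathbb Ea$.

Differentiating $J_{ij}$ produces one integral of $Q$ against $\partial_\beta\kappa$. It also produces, for each $k\ne i$, an integral of $\partial_kQ$ against $\kappa(\eta_i)\kappa(\eta_k)$. By (7), (8), (10) and comparability,
$$|J_{ij}'|\le C\,\mathbb Ea+\frac Cb\,\mathbb E\Big[a\sum_k\rho_k\Big]\le C(1+K^{1/3}/b)J_{ij}.$$
This is the required bound on $G''$.

Next, $\sum_jw_j/\omega=1$ and $w_1/\omega\ge1/(16K)$. So (9) shows that $G'$ is within a factor $\ell^C$ of $\sum_i\Delta_i^2\,\mathbb Ew_i$. By the bounds on $\lambda$, this sum is within a factor $\ell^C$ of the near part of $B$.

Finally, $\partial_ir\le2\Delta_in_i/\eta_i$, so comparability gives $G'\le CG/b$. Together with Step 2, this proves (b).

**Step 4: the error.** Let $\|f\|$ be the largest of $|f|,|f'|,|f''|$ at $b$. By (2), the quantities in Lemma 4 vary by bounded factors on an interval of length $\ell^{-C}$ around $b$. Their derivatives there are at most $\ell^C$ times their values.

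Put $e_i=\mathbb EN_i-\mathbb En_i$ for near arms. Lemma 4 and (4) give
$$\Big\|\sum_{i\text{ far}}\Delta_i\mathbb EN_i-H-F\Big\|\le\varepsilon(B+F),\qquad\|e_i\|\le\varepsilon\,\mathbb En_i .$$
For a near arm with $\Delta_i\ge T^{-1/2}$, this yields $\Delta_i\|e_i\|\le\varepsilon/\Delta_i\le\varepsilon B$.

Call the remaining near arms *tiny*, and let $\bar\Delta<T^{-1/2}$ be their largest gap. For a tiny arm $i\ne1$, vary its gap as $s/\sqrt T$ with $s\in[0,1]$, keeping the set of near arms fixed. The function $e_i-e_1$ of $(\beta,s)$ has three properties.

- It is bounded by $\varepsilon T$, by Lemma 4.
- It vanishes at $s=0$, by symmetry.
- Its derivatives up to order four are at most $\ell^CT$. For the true counts this is (2). For (5), use $\partial\lambda/\partial\Delta_i=-w_i/\omega$, so that each derivative in $\Delta_i$ costs a factor at most $C/\lambda\le C\sqrt T$.

Applying (4) and integrating in $s$ gives $\|e_i-e_1\|\le\varepsilon T^{3/2}\Delta_i$.

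The counts sum to $T$, so $\sum_{\text{near}}e_k=-\sum_{\text{far}}\mathbb EN_k$. Hence every tiny arm satisfies
$$\|e_i\|\le\varepsilon T^{3/2}\bar\Delta+\sum_{k\text{ near, not tiny}}\|e_k\|+\ell^C\sum_{k\text{ far}}\mathbb EN_k .$$
Multiply by $\Delta_i\le\bar\Delta$. We have $T^{3/2}\bar\Delta^2\le B$. Also $\bar\Delta\le\Delta_k$ in the first sum and $\bar\Delta\le\Delta_k/L$ in the second. Therefore $\Delta_i\|e_i\|\le\varepsilon(B+F)$.

Altogether, $\|R_\mu-D-F\|\le\varepsilon(B+F)$. Since $B\le\ell^CD'$, a large $A_0$ gives (a). ∎

## Appendix D

Here we prove Lemma 3. Fix $\mu$. Let $M_i=\min_{n\le T}I_{i,n}$, let $i_*$ maximize $M_i$, and put $\Lambda(\beta)=\mathbb E\Delta_{i_*}$.

The averages $W(n)/n$ have covariance $1/\max(n,k)$. Hence, for every $k$, the variable $I_{i,k}$ and the differences $I_{i,n+1}-I_{i,n}$ with $n<k$ are independent Gaussians.

**Step 1: $R_\mu$ is close to $T\Lambda$.** Every index selected after initialization is at least $M_{i_*}$. Suppose that an arm $i\ne i_*$ has more than $\lceil\sqrt T\rceil$ pulls. Then its minimum is attained after count $\lceil\sqrt T\rceil$. On $\mathcal G$, with $h=2\ell T^{-1/4}$,
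$$\mu_i-h\le M_i<M_{i_*}\le I_{i,\lceil\sqrt T\rceil}\le\mu_i+h .$$

Consider a pair with $|\mu_i-\mu_j|>T^{-1/8}$. On $\mathcal G$, the event $|M_j-\mu_i|\le h$ forces $M_j$ to be attained by count $k=\lceil16\ell^2T^{1/4}\rceil$. The variable $\min_{n\le k}I_{j,n}$ is $I_{j,k}$ plus an independent term, so its density is at most $\sqrt k$. The event therefore has probability at most $\ell^CT^{-1/8}$.

Outside these events, all but $K\lceil\sqrt T\rceil$ pulls have a gap within $T^{-1/8}$ of $\Delta_{i_*}$. Thus $|R_\mu/T-\Lambda|\le\ell^CT^{-1/8}$. By (2) and a difference quotient with step $T^{-1/16}$,
$$|R_\mu'-T\Lambda'|\le\ell^CT^{15/16}.\tag{11}$$

**Step 2: deeper minima occur earlier.** For one arm, let $f_a(y)$ be the joint density that $\min_{n\le T}X(n)/n$ equals $y$ and is attained at $n=a$.

Append the value $0$ to the sequence $X(n)/n$ at time $T+1$. The extended sequence has independent Gaussian increments. Run a walk with these increments from position $v$ at time $a$, and kill it if it is nonpositive at any of the times $a+1,\dots,T$. Let $k_a(v,x)$ be the density of its final position. By independence,
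$$f_a(y)=p_a\,k_a(0,-y),$$
where $p_a$ is the probability that $a$ is a running minimum.

A kernel is totally positive of order two if $k(v,x)k(\tilde v,\tilde x)\ge k(v,\tilde x)k(\tilde v,x)$ whenever $v<\tilde v$ and $x<\tilde x$. Gaussian kernels have this property, and it is preserved by composition against a nonnegative measure [11]. So every $k_a$ has it.

For $a<\tilde a$, the function $k_a(0,\cdot)$ is a positive mixture of the functions $k_{\tilde a}(v,\cdot)$ with $v>0$. Consequently,
$$f_a(y)f_{\tilde a}(\tilde y)-f_{\tilde a}(y)f_a(\tilde y)\ge0\qquad(a<\tilde a,\ y\le\tilde y).\tag{12}$$

**Step 3: $\Lambda$ decreases.** Let $f=\sum_af_a$, let $\Gamma$ be its distribution function, and put $\psi=\sum_aa^{-1/2}f_a$. Differentiating the thresholds in
$$1-\Gamma(y)=\mathbb P\big(W(n)/n>y-\beta/\sqrt n\ \text{ for all }n\le T\big)$$
gives $\partial_\beta\Gamma=-\psi$.

We have $\mathbb P(i_*=i)=\int f(y_i)\prod_{k\ne i}\Gamma(y_k)\,du$, where $y_k=u+\Delta_k$. Differentiating and integrating by parts gives
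$$-\Lambda'=\sum_{i<j}(\Delta_j-\Delta_i)\int\big[\psi(y_i)f(y_j)-f(y_i)\psi(y_j)\big]\prod_{k\ne i,j}\Gamma(y_k)\,du .$$
The bracket is the sum of the expressions (12), with weights $a^{-1/2}-\tilde a^{-1/2}$. So every term is nonnegative.

**Step 4: one term is large.** Suppose $\Delta_K\ge\delta/2$, which has prior probability at least $\delta/2$. Keep only $(i,j)=(1,K)$, $(a,\tilde a)=(1,2)$ and $u\in[-6/\delta-2,\,-6/\delta-1]$. We can write
$$f_1(y)=\varphi(y-\beta)h_1(y),\qquad f_2(y)=p_2\sqrt2\,\varphi(\sqrt2y-\beta)h_2(y).$$
Here $p_2\ge1/2$, and $h_a(y)$ is the conditional probability of no later value below $y$. For $y\le-2$,
$$1\ge h_a(y)\ge1-\sum_{k\ge1}\bar\Phi(|y|\sqrt k)\ge1/2 .$$

For $y<0$, the function $\log[\varphi(\sqrt2y-\beta)/\varphi(y-\beta)]$ has slope at least $|y|$. It therefore rises by at least $3$ between $y_1$ and $y_K$. So the first product in (12) is at least $e^3/4$ times the second, and their difference is at least $f_1(y_1)f_2(y_K)/2$.

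Using also $\Gamma(y)\ge\Phi(y-\beta)$, we obtain $-\Lambda'\ge c_{K,\delta}\,e^{-2K\beta^2}$ for some $c_{K,\delta}>0$. Averaging over the prior and applying (11) proves the lemma. ∎

## Appendix E

Here we prove the two main theorems. We average Lemma 2 over the prior and keep the names $D,F,B$. Then $B>0$, and at each point of $\mathcal I$,
$$\tfrac12D'+2F'\le R'\le2D'+\tfrac12F',\qquad D\le2R.\tag{13}$$
In particular, $R'\le\ell^CB$ and $R'\le CR/\beta$. By (c), both $e^{\beta^2/4}F$ and $e^{\beta^2/4}|F'|$ are nonincreasing on $\mathcal I$.

*Proof of Theorem 2(i).* If $b\ge AK^{1/6}$, then (b) gives $|D''|\le bD'/8$. Hence
$$R''+\tfrac b4R'\ge\tfrac b8D'+\tfrac{b^2}8F-\big(1+\tfrac b4\big)\frac{D'+F}{100}\ge\ell^{-C}B.\tag{14}$$
So $e^{\beta^2/8}R'$ is strictly increasing. The derivative of $\bar\Phi(\beta/2)$ is a negative multiple of $e^{-\beta^2/8}$, which gives the convexity. ∎

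*Proof of Theorem 2(ii).* Let $\beta_*$ minimize $R$ on $\mathcal I$.

Suppose $b<\beta_*$. Then $R'(b)\ge0$, and (13) gives
$$F(b)\le2|F'(b)|/b\le8D'(b)/b\le CR(b)/b^2 .$$
Integrating $R'\ge2F'$ shows that $R(\beta_*)\ge R(b)-2F(b)\ge(1-C/b^2)R(b)$.

Suppose $b>\beta_*$. Then $R'(b)\le0\le R'(\beta_*)$. By (13), $|F'(b)|\ge\ell^{-C}B$ and $|F'(\beta_*)|\le\ell^CB$. The Gaussian decay of $|F'|$ gives $b^2-\beta_*^2\le C\log\ell$. Integrating $R'\le CR/\beta$ yields
$$R(b)/R(\beta_*)\le(b/\beta_*)^C\le1+C\log\ell/b^2 .$$
Finally, $\log\ell/b^2\le A^{-2}$. ∎

*Proof of Theorem 1.* For fixed $K,\delta$ and large $T$, we have $T\ge\ell^A$, $\beta_0\ge AK^{1/6}$ and $B\ge\delta/2$. Below, $C_2$ denotes constants that may depend on $K$ and $\delta$.

Lemma 3 gives $R'\le-T\ell^{-C_2}$ on $[0,\beta_0]$. On $\mathcal I$, the function $e^{\beta^2/8}R'$ is strictly increasing by (14).

At the right endpoint, $|F'(\log T)|\le F(\log T-1)$. Since $F\le KT$ and $F$ has Gaussian decay, this is smaller than any fixed power of $1/T$. So (13) gives $R'(\log T)>0$. This proves the claim about the sign of $R'$.

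For the convergence rate, we show that $|R'(u)|\le\ell^{C_2}|R'(\beta)|$ whenever $u$ lies between $\beta$ and $\beta_*$.

- If $\beta\le\beta_0$, use the bound above together with $|R'(u)|\le\ell^CT$ from (2).
- If $\beta_0\le\beta\le u\le\beta_*$, use the monotonicity of $e^{\beta^2/8}R'$.
- If $\beta_*\le u\le\beta\le u+1/\ell$, the same monotonicity gives $R'(u)\le2R'(\beta)$.
- If $\beta_*\le u<\beta-1/\ell$, integrating (14) over $[\beta-1/\ell,\beta]$ gives $R'(\beta)\ge\ell^{-C}B$, while $R'(u)\le\ell^CB$.

It follows that $R(\beta)-R(\beta_*)\le\ell^{C_2}(\beta-\beta_*)R'(\beta)$. This is weak quasi-convexity in the sense of [9]. By Lemma 1,
$$\mathbb E(\hat\beta_{k+1}-\beta_*)^2\le\mathbb E(\hat\beta_k-\beta_*)^2-2\gamma\,\mathbb E\big[(\hat\beta_k-\beta_*)R'(\hat\beta_k)\big]+4\gamma^2KT^3 .$$
Summing over $k$ and substituting $\gamma$ gives the stated bound. ∎

## Appendix F

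Here we prove Theorem 3. Write $s_i=\beta\|\mathbf x_i\|_{\mathbf V^{-1}}$. With $N_i$ the current count, $s_i\le\beta/\sqrt{N_i}$.

The column space of the design lies in the span of the arm indicators. Therefore
$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_{\mathbf V}^2\le\sum_{i:N_i>0}Z_i(N_i)^2 .$$
Let $\mathcal E$ be the event that $|Z_i(n)|\le\beta/60$ for all $i$ and $n\le T$. By (1), $\mathbb P(\mathcal E)\ge1/2$ for $\beta\ge\frac12\sqrt{\log T}$, and $\mathbb P(\mathcal E^c)\le1/T$ for $\beta\ge\beta_1$.

On $\mathcal E$, the estimate of $\mu_i$ always has error at most $s_i/33$. So $U_1\ge1$ and $U_i\le\mu_i+2s_i$, which implies
$$N_2\le4\beta^2+1,\qquad N_3\le4\beta^2/g^2+1.\tag{15}$$

**Sizes $\beta\le\frac12\sqrt{\log T}$.** With probability at least $\frac12\bar\Phi(\beta+4)$, the first reward of arm 1 is at most $-\beta-3$ and the sample mean of arm 2 never falls below $-1$. Then $U_1\le-3$, $U_2\ge-1$, and
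$$U_3\le(1-g)U_1+8gU_2<U_2 .$$
So only arm 2 is selected after initialization. Hence $R\ge T^{3/4}$.

**Sizes $\frac12\sqrt{\log T}\le\beta\le\beta_2=g\sqrt T/10$.** Suppose that $\mathcal E$ holds and that the final count of arm 3 is at most $\beta^2/(16g^2)$. Then $\mathbf V_{22}=N_2+64g^2N_3\le9\beta^2$ throughout. Hence $s_2\ge1/3$ and $U_2\ge0.32$.

At the last pull of arm 1, its count is at least $T/2$. At that time $s_1\le g/7$ and $\hat\theta_1\le1.01$. The triangle inequality gives $s_3\ge8gs_2-s_1$, so
$$U_3-U_1\ge8gU_2-g\hat\theta_1-2s_1>0 .$$
This contradicts the selection of arm 1. Therefore $R(\beta)\ge\beta^2/(32g)\ge\sqrt T$. Together with (15),
$$R(\beta_1)\le5\beta_1^2/g<\beta_2^2/(32g)\le R(\beta_2).$$

**Size $\beta=\log T$.** We show that arm 3 is never selected on $\mathcal E$. Until its first pull, $\mathbf V$ is diagonal.

If $N_1\ge2$, the comparison made at the latest pull of arm 1 gives $s_2/2\le1+3s_1$. If $N_1=1$, then $s_2\le s_1$. In both cases,
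$$gs_2/s_1\le g\big(2\sqrt T/\beta+6\big)\le0.003 .$$
Also
$$s_3=\sqrt{(1-g)^2s_1^2+64g^2s_2^2}\le(1-g)s_1+64g^2s_2^2/s_1 .$$
Since $U_2\ge32s_2/33$, we obtain
$$U_3\le(1-g)U_1+gs_2\big(\tfrac8{33}+0.192\big)<(1-g)U_1+gU_2\le\max\{U_1,U_2\}.$$
So $N_3=0$, and (15) gives $R(\log T)\le4\log^2T+2$. ∎

## Appendix G

Here we prove Proposition 1. Put $\beta=b+v/b$ with $v\in\{-1,0,1\}$. Lemma 4 applies, and a large $A_0$ makes its errors $o(b^{-2})$. In each of the two instances, all arms except the first have the same gap.

**First instance.** Choose the gap $\Delta$ so that $T\Delta^2=(K-1)\mathbb E\eta_1^2$ at $\beta=b$. All arms are near. With $\Sigma=\sum_{i\ge2}\eta_i^2$, equation (5) reads
$$\sum_{i\ge2}n_i=\frac{\Sigma}{(\lambda+\Delta)^2}=T-n_1 .$$
Either $\lambda\le\Delta K^{-1/3}$, or $n_1\le CTK^{-1/3}$. In both cases,
$$\frac1T\sum_{i\ge2}n_i=\min\Big\{1,\frac\Sigma{T\Delta^2}\Big\}+O(K^{-1/3}).$$

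By (3), $\mathbb E\eta_1^2$ has derivative $(2+o(1))b$ at $b$, and second derivative $O(b)$ nearby. So $\Sigma/(T\Delta^2)$ has mean $1+(2v+o(1))/b^2$ and standard deviation $O(K^{-1/2})$. Since $K^{-1/3}=o(b^{-2})$, the regret $R_1$ of this instance satisfies
$$\frac{b^2R_1(\beta)}{T\Delta}=b^2+2\min\{0,v\}+o(1).$$

**Second instance.** Take the gap equal to one. Then
$$\bar\Phi(\beta+1)\le\mathbb P(\mathcal F_2)\le\sum_{n\ge1}\bar\Phi(\beta+\sqrt n)=(1+o(1))\bar\Phi(\beta+1).$$
Since $b^2\le\log T$, we have $F\ge T^{1/3}$, while $H\le5Kb^2$. The regret $R_2$ therefore satisfies $R_2(\beta)/R_2(b)\to e^{-v}$.

**The prior.** Give the two instances weights proportional to $b^2/(T\Delta)$ and $1/R_2(b)$. Up to a positive factor and an additive constant, the Bayes regret is
$$2\min\{0,v\}+e^{-v}+o(1).$$
Its limits at $v=-1,0,1$ are $e-2$, $1$ and $1/e$. The middle value is the largest. ∎
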